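# Which Graphs Can the Regularized L2 Distance Estimator Learn? A Maximum Principle and a Classification by Dynkin Diagrams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The REG-ISE estimator of Lozano, Jiang and Deng fits a multiresponse regression together with a conditional dependency graph. We ask which graphs it is able to return. When an intercept is fitted, we give an exact answer in every dimension: a signed graph arises at a local minimizer, for some data set, if and only if an associated partial matrix has a bounded positive definite completion. Under the stated penalty, no data set yields three pairwise positive partial correlations. Under the full entrywise $l_1$ penalty, no data set yields any edge. We then ask which graphs can be learned correctly from Gaussian data, with or without an intercept. Provided the stated penalty does not vanish too quickly, the learnable trees are exactly the Dynkin diagrams $A_m$, $D_m$, $E_6$, $E_7$ and $E_8$. We also show that no tuning makes the estimator consistent unless the error covariance is a multiple of the identity, which disproves its published consistency theorem.

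**Categories and Subject Descriptors**

G.3 [**Probability and Statistics**]: Multivariate statistics

**Keywords**

Gaussian graphical models, L2E, maximum principle, matrix completion, Dynkin diagrams

## 1. INTRODUCTION

We study the graphs produced by a robust method for joint regression and inverse covariance estimation. A missing edge in such a graph is read as evidence of conditional independence. This reading presumes that different data could have produced the edge. For the graphical lasso [5] the presumption is harmless: every signed graph is recovered under some Gaussian model, since precision matrices near the identity satisfy the incoherence condition of [15]. We show that a robust loss can lose this property, and we determine what remains.

The $L_2$ distance is a classical route to robust estimation [2, 17]. Lozano, Jiang and Deng [9] used it to build REG-ISE, a robust counterpart of the joint estimator of Rothman et al. [16]. Their derivation has a distinctive step. They bound the integral of the squared model density by a power of the $l_1$ norm of the precision matrix, and absorb it into the penalty. The resulting loss is the negative logarithm of the *average* likelihood. The restrictions found here come from this step.

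Later methods avoid it. The minimum distance lasso [10] treats the scale as a tuning parameter. The $\gamma$-lasso of Hirose et al. [8], based on [6], keeps a normalizing term. Nikai and Muroya [13] recently studied the existence and breakdown of the $\gamma$-lasso, with the same two-parameter penalty that we use. It is well known that likelihood weights shrink a covariance estimate [21]. To our knowledge, the set of graphs available to REG-ISE has not been examined.

The closest negative results concern the graphical lasso. Meinshausen [12], Ravikumar et al. [15] and Heinävaara et al. [7] study edge weights for which recovery, or the condition guaranteeing it, fails. Our obstructions depend on the graph alone. They hold for all edge weights, and the first holds for all data sets. *Our contributions* are the following.

- We characterize the signed graphs that REG-ISE can return when an intercept is fitted, with no assumption on the data, the dimensions or the tuning.
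- We derive forbidden patterns, including a sharp threshold between degrees 14 and 15 for regular graphs of large girth.
- We identify the large-sample limit under Gaussian errors and disprove Theorem 1 of [9].
- We classify the forests that can be recovered correctly.

The last two items apply to the objective exactly as printed in [9], where the intercept is removed by centering.

## 2. MODEL SETUP

The observations are $(x_i,y_i)\in\mathbb R^p\times\mathbb R^q$, $i=1,\dots,n$. For an intercept $\mu$, a coefficient matrix $B$ and a precision matrix $\Omega\succ0$, put

$$r_i=y_i-\mu-B'x_i,\qquad m_n(\mu,B,\Omega)=\frac1n\sum_{i=1}^n e^{-r_i'\Omega r_i/2}.$$

The REG-ISE objective, with $\lambda_1,\lambda_2>0$, is

$$L(\mu,B,\Omega)=-\log m_n-\tfrac12\log|\Omega|+\lambda_1P_\alpha(\Omega)+\lambda_2\|B\|_1, \tag{1}$$

where, for a fixed $\alpha>0$,

$$P_\alpha(\Omega)=\operatorname{tr}\Omega+\alpha\sum_{j\ne k}|\Omega_{jk}|.$$

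Section 2 of [9] defines the penalty as a sum over $j\le k$, which is $\alpha=1/2$. Appendix A of [9] uses the sum over all entries, which is $\alpha=1$. Setting $\mu=0$ in (1) gives equation (8) of [9].

We identify a *signed graph* with its signed adjacency matrix $A$. The graph $A(\Omega)$ of a matrix records the signs of its off-diagonal entries, so an entry $-1$ means a positive partial correlation. Let $\mathcal Z(A)$ be the set of symmetric matrices $Z$ with

$$Z_{jj}=1,\qquad Z_{jk}=\alpha A_{jk}\ \text{ on edges},\qquad |Z_{jk}|\le\alpha\ \text{ on non-edges}.$$

The subdifferential of $P_\alpha$ at $\Omega$ is $\mathcal Z(A(\Omega))$. Stationarity of (1) in $\Omega$ therefore means

$$\Omega^{-1}-S^*=2\lambda_1Z\ \text{ for some }Z\in\mathcal Z(A(\Omega)),\qquad S^*=\frac{\sum_i e^{-r_i'\Omega r_i/2}\,r_ir_i'}{\sum_i e^{-r_i'\Omega r_i/2}}. \tag{2}$$

We write $\langle M,N\rangle=\operatorname{tr}(MN)$, and $\|\cdot\|$ for the Euclidean and operator norms. Pairing (2) with $\Omega$ gives $2\lambda_1P_\alpha(\Omega)\le q$, and hence

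$$\|\Omega\|\le q/(2\lambda_1). \tag{3}$$

## 3. THE GRAPHS OF THE REG-ISE ESTIMATOR

We first determine which graphs can be returned at all, and then which can be returned correctly.

### 3.1 A Maximum Principle

Fix $B$ and let $e_i=y_i-B'x_i$. Up to a constant, the first two terms of (1) equal $-\log u$, where

$$u(\mu,\Omega)=\frac1n\sum_{i=1}^n\varphi(e_i-\mu;\Omega^{-1})$$

and $\varphi(\cdot\,;C)$ is the $\mathcal N(0,C)$ density. This is a kernel density estimate with bandwidth matrix $\Omega^{-1}$. As in scale-space theory [3], decreasing $\Omega$ runs a heat flow. The next lemma is a version of the strong maximum principle [14] for this possibly degenerate flow.

**LEMMA 1.** *Let $\Omega\succ0$, let $H\succeq0$ be nonzero, and let $\varepsilon>0$. For every $\mu_0$ there are $\mu$ and $t$ with $\|\mu-\mu_0\|\le\varepsilon$ and $0\le t\le\varepsilon$ such that $u(\mu,\Omega+tH)>u(\mu_0,\Omega)$.*

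Appendix A contains the proof. At a local minimizer, the penalty must therefore increase in every positive semidefinite direction. This requirement does not involve the data. Call $A$ *admissible* if $\mathcal Z(A)$ contains a positive definite matrix.

**THEOREM 1.** *Let the intercept in (1) be free. For a signed graph $A$ on $q$ vertices, the following are equivalent.*

1. *$A$ is admissible.*
2. *For some data set and tuning parameters, a local minimizer of (1) has graph $A$.*
3. *For some data set and tuning parameters, every global minimizer of (1) has graph $A$.*

See Appendix B for the proof. Global minimizers always exist (Appendix D).

The free intercept is needed for a statement about all data sets. If $\mu=0$, $x_i=0$ and the responses are $\pm(a,a)'$, then (2) forces an edge once $a^2>2\lambda_1\alpha$, even when $\alpha=1$. Theorem 3 below shows that the restriction persists without an intercept for large Gaussian samples.

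### 3.2 Forbidden Patterns

Suppose $k$ vertices are pairwise adjacent, with $A_{jl}=-s_js_l$ for some $s\in\{\pm1\}^k$. On these vertices $s'Zs=k-\alpha k(k-1)$, so admissibility requires $k<1+1/\alpha$. The cases $k=2$ and $k=3$ give the following.

**COROLLARY 1.** *Consider any data set, any tuning parameters and any local minimizer of (1) with a free intercept. If $\alpha=1$, then $\hat\Omega$ is diagonal. If $\alpha=1/2$, no three responses have pairwise estimated partial correlations with a positive product.*

Obstructions also occur in graphs without short cycles.

**COROLLARY 2.** *Let $\alpha=1/2$. For $d\ge15$, every $d$-regular graph has an inadmissible signing. For $2\le d\le14$, all signings of $d$-regular graphs of sufficiently large girth are admissible.*

The proof, in Appendix C, compares $\alpha$ with $2\sqrt{d-1}/d$. This constant is familiar from semidefinite programs on sparse graphs [1, 19].

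### 3.3 Inconsistency Results

A *stationary estimator* is any random $(\hat\mu,\hat B,\hat\Omega)$ satisfying (2), with a value $\lambda_1$ that may depend on $n$ and on the data. This includes all local minimizers, with or without an intercept. It also includes the fixed points of Algorithm 1 in [9], after halving its $\lambda_1$. We use the following conditions.

**(C1)** $y_i=\bar\mu+\bar B'x_i+\epsilon_i$, where the $\epsilon_i$ are i.i.d. $\mathcal N(0,\Sigma)$, and $q$ and $K=\Sigma^{-1}$ are fixed.

**(C2)** $p$, $\bar\mu$ and $\bar B$ are fixed. The $x_i$ are i.i.d., independent of the errors, with a finite nonsingular covariance matrix. The intercept is either free or fixed at $\bar\mu$.

The error of the fitted regression is measured by

$$\eta_n=n^{-1/2}+\Big(\frac1n\sum_i\|\hat r_i-\epsilon_i\|^2\Big)^{1/2}.$$

The population version of the left side of (2) is

$$W(\Omega)=\Omega^{-1}-(\Omega+K)^{-1}=(\Omega+\Omega\Sigma\Omega)^{-1}\succ0. \tag{4}$$

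**PROPOSITION 1.** *For every $\lambda>0$ there is exactly one $\Omega_\lambda\succ0$ with*

$$W(\Omega_\lambda)\in2\lambda\,\mathcal Z(A(\Omega_\lambda)), \tag{5}$$

*and it depends continuously on $K$. Assume (C1), (C2), $\lambda_1=\lambda$ and $\lambda_2\to0$. Then global minimizers of (1) satisfy $\eta_n\to0$, $\hat\Omega\to\Omega_\lambda$ and $2\lambda\hat Z\to W(\Omega_\lambda)$ in probability. If also*

$$|W(\Omega_\lambda)_{jk}|<2\lambda\alpha\quad\text{on all non-edges of }\Omega_\lambda, \tag{6}$$

*then $A(\hat\Omega)=A(\Omega_\lambda)$ with probability tending to one.*

**THEOREM 2.** *Assume (C1). If a stationary estimator satisfies $\eta_n\to0$ and $\hat\Omega\to K$ in probability, then $\Sigma=sI$ for some $s>0$, and $\lambda_1\to s/4$ in probability.*

Both statements are proved in Appendix D. Theorem 1 of [9] asserts that a local minimizer is root-$n$ consistent for $(\bar B,K)$. Under its design condition this would give $\eta_n\to0$, so the assertion fails whenever $\Sigma$ is not a multiple of the identity. The proof sketch in [9] reduces to an argument for the ordinary likelihood. That argument does not carry over, because $S^*$ tends to $\Sigma/2$ at the true parameters.

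### 3.4 Recoverable Forests

An inconsistent estimator may still select the right graph. For forests, whether it can is decided by a comparison lemma.

**LEMMA 2.** *Let $\Omega,K\succ0$ have graphs whose union is a forest, and put $W=W(\Omega)$. Suppose $W_{jk}\Omega_{jk}>0$ on every edge of $\Omega$. Let $W^0$ be obtained from $W$ by setting the entries at non-edges of $\Omega$ to zero. Then $\lambda_{\min}(W^0)\ge\lambda_{\min}(W)$.*

We apply it under a lower bound on the penalty.

**(C3)** $\eta_n\min(\lambda_1,1)^{-(q+5)/2}\to0$ in probability.

When $\lambda_1$ is bounded away from zero, (C3) only requires the fitted regression to be consistent. When $\eta_n=O_P(n^{-1/2})$, it allows every $\lambda_1\gg n^{-1/(q+5)}$. Write $\rho(A)$ for the spectral radius of $A$, which for a forest does not depend on the signs.

**THEOREM 3.** *Let a stationary estimator satisfy (C1) and (C3), and put $\hat A=A(\hat\Omega)$. With probability tending to one, both of the following hold.*

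1. *$\hat A$ is admissible.*
2. *If the union of $\hat A$ and $A(K)$ is a forest, then $\rho(\hat A)<1/\alpha$.*

**THEOREM 4.** *Let $A$ be a signed graph with $I+\alpha A\succ0$. There are $\lambda>0$ and a nonempty relatively open set of precision matrices $K$ with graph $A$ for which the following holds. Under (C1) and (C2), with $\lambda_1=\lambda$ and $\lambda_2\to0$, the global minimizers of (1) have graph $A$ with probability tending to one.*

Appendices E and F contain the proofs. The spectrum of a forest is symmetric, so $I+\alpha A\succ0$ is equivalent to $\rho(A)<1/\alpha$. The two theorems therefore match on forests.

By Smith's theorem [18], the connected graphs with spectral radius below 2 are the simply laced Dynkin diagrams. These are the paths $A_m$ and the trees with one branch vertex and three legs of lengths $(1,1,m-3)$, $(1,2,2)$, $(1,2,3)$ or $(1,2,4)$, called $D_m$, $E_6$, $E_7$ and $E_8$.

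**COROLLARY 3.** *Let $\alpha=1/2$ and let $A$ be a signed forest. If every component is one of these Dynkin diagrams, then REG-ISE recovers $A$ on an open set of Gaussian models with graph $A$. Otherwise, for every Gaussian model with graph $A$ and every stationary estimator satisfying (C3), the probability of selecting the correct edge set tends to zero.*

Theorem 3 also limits partial recovery. If the true graph is a tree, then with probability tending to one the estimate either contains a false edge or is a disjoint union of Dynkin diagrams.

## 4. EXAMPLES

We take $\alpha=1/2$ and work in the setting of Proposition 1. The conclusions concern large samples, and are not statements about the finite-sample tables of [9].

### 4.1 Two Responses

Let $K_{11}=K_{22}=1$ and $K_{12}=-b$ with $0<b<1$. The eigenvalues of $W(\omega I)$ are $\kappa/(\omega(\omega+\kappa))$ for $\kappa=1\pm b$. For each $\lambda$, exactly one $\omega>0$ gives $W_{11}=W_{22}=2\lambda$, and then

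$$\frac{|W_{12}|}{W_{11}}=\frac{b\,\omega}{\omega+1-b^2}<b.$$

If $b\le1/2$, then $\omega I$ satisfies (5) and (6). A partial correlation as large as $1/2$ is thus missed with probability tending to one, for every fixed $\lambda_1$.

### 4.2 The Two Simulation Graphs of [9]

The second graph in [9] is a tree with outdegree four. It is not a Dynkin diagram, so Corollary 3 excludes recovery for every positive definite choice of weights.

The first is the chain with $\Sigma_{jk}=\phi^{|j-k|}$, $\phi=0.7$ and $q=20$. This graph is a Dynkin diagram, but these weights are not recoverable. Suppose the signed chain were returned with probability not tending to zero. By Proposition 1, $\Omega=\Omega_\lambda$ would be tridiagonal with nonpositive off-diagonal entries, and the tridiagonal part of $W$ would be $W^0=\lambda\operatorname{tridiag}(-1,2,-1)$.

The path formula (10) in Appendix E gives $W\le W^0$ entrywise. Both matrices are positive definite with nonpositive off-diagonal entries, so their inverses are nonnegative. Hence $W^{-1}-(W^0)^{-1}=W^{-1}(W^0-W)(W^0)^{-1}$ is nonnegative, and (4) gives

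$$\frac1{\lambda(q+1)}\le(W^{-1})_{1q}=\phi^{q-3}(\phi\Omega_{11}+\Omega_{12})(\phi\Omega_{qq}+\Omega_{q-1,q}).$$

Next, $K=\Omega W(\Omega+K)$. The four terms in its $(1,1)$ entry are nonnegative, and they give

$$(1-\phi^2)^{-1}=K_{11}\ge2\lambda(\Omega_{11}^2+\Omega_{12}^2)\ge2\lambda(\phi\Omega_{11}+\Omega_{12})^2.$$

The same bound holds at vertex $q$. Therefore $2(1-\phi^2)\le(q+1)\phi^{q-3}$. The left side is $1.02$ and the right side is below $0.05$, a contradiction for every $\lambda$.

## 5. CONCLUDING REMARKS

Absorbing the normalizing term of the $L_2$ criterion into the penalty turns $\Omega$ into an inverse bandwidth, and the penalty then restricts the graph before any data are seen. Restoring the term in logarithmic form adds $\frac14\log|\Omega|$ to (1). This gives the loss of [6, 8] with $\gamma=1$, to which our obstructions do not apply.

Two questions remain open. For graphs with cycles, Theorems 3 and 4 give a necessary condition and a sufficient condition for correct recovery, but no classification. Also, Theorem 3, unlike Theorems 1 and 2, does not cover very small penalties. We have not optimized the exponent in (C3). A different regime does eventually appear: fitting one observation with $\mu=y_1$, $B=0$ and $\Omega=I/(2\lambda_1)$ gives $L\le\log n+\frac q2\log(2e\lambda_1)$, which tends to $-\infty$ when $\lambda_1\ll n^{-2/q}$.

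## APPENDIX

## A. PROOF OF LEMMA 1

Put $u_0=u(\mu_0,\Omega)>0$. Suppose that $u(\mu,\Omega+tH)\le u_0$ whenever $\|\mu-\mu_0\|\le\varepsilon$ and $0\le t\le\varepsilon$. For a standard Brownian motion $\beta$ in $\mathbb R^q$, define

$$X_t=\mu_0+\int_0^t(\Omega+sH)^{-1}H^{1/2}\,d\beta_s.$$

This process is continuous and has independent Gaussian increments. Its covariance at time $t$ is $D_t=\Omega^{-1}-(\Omega+tH)^{-1}$, which is nonzero for $t>0$.

For $s\le t$ we have $(\Omega+tH)^{-1}+(D_t-D_s)=(\Omega+sH)^{-1}$. Covariances add under Gaussian convolution, so $M_t=u(X_t,\Omega+tH)$ is a bounded continuous martingale on $[0,\varepsilon]$.

Let $\tau$ be the first time at which $\|X_t-\mu_0\|=\varepsilon$. Since $\tau>0$ almost surely, there is $t\in(0,\varepsilon]$ with $\Pr(\tau>t)>0$. The variable $M_{t\wedge\tau}$ is at most $u_0$ and has mean $u_0$, so it equals $u_0$ almost surely. Thus $u(X_t,\Omega+tH)=u_0$ with positive probability.

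The law of $X_t$ has a density on the affine space $\mu_0+\operatorname{range}D_t$, which has positive dimension. The real analytic function $u(\cdot,\Omega+tH)$ therefore equals $u_0$ on that entire space. This is impossible, because it tends to zero at infinity. ∎

## B. PROOF OF THEOREM 1

Statement 3 implies statement 2, since global minimizers exist.

*Statement 2 implies statement 1.* Let $(\hat\mu,\hat B,\hat\Omega)$ have an inadmissible graph $A$. The convex set $\mathcal Z(A)$ is disjoint from the open cone of positive definite matrices. Separation gives a nonzero symmetric $H$ with $\langle Z,H\rangle\le\langle M,H\rangle$ for all $Z\in\mathcal Z(A)$ and all $M\succ0$. Scaling $M$ shows that $H\succeq0$ and that $\langle Z,H\rangle\le0$ on $\mathcal Z(A)$. Since $P_\alpha$ is piecewise linear, for all small $t\ge0$,

$$P_\alpha(\hat\Omega+tH)=P_\alpha(\hat\Omega)+t\max_{Z\in\mathcal Z(A)}\langle Z,H\rangle\le P_\alpha(\hat\Omega).$$

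Lemma 1 now gives arbitrarily close points $(\mu,\hat B,\hat\Omega+tH)$ with a strictly smaller objective. So the point is not a local minimizer.

*Statement 1 implies statement 3.* Take $Z\succ0$ in $\mathcal Z(A)$. By shrinking its non-edge entries slightly, we may assume that their absolute values are strictly below $\alpha$. Choose $\Omega\succ0$ with graph $A$, and choose $\lambda>0$ so small that $S=\Omega^{-1}-2\lambda Z\succ0$.

Since $S\prec\Omega^{-1}$, the matrix $K=S^{-1}-\Omega$ is positive definite. For this $K$ we have $W(\Omega)=2\lambda Z$, so (5) and (6) hold. By Proposition 1, whose proof does not use Theorem 1, a large sample from this Gaussian model has the required property with positive probability. ∎

## C. PROOF OF COROLLARY 2

For integers $d\ge2$, the ratio $2\sqrt{d-1}/d$ is above $1/2$ when $d\le14$ and below $1/2$ when $d\ge15$.

Marcus, Spielman and Srivastava [11] proved that every $d$-regular graph has a signing with $\lambda_{\max}(A)\le2\sqrt{d-1}$. If $Z\in\mathcal Z(A)$ is positive definite, then

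$$qd/2=\langle Z,A\rangle\le\lambda_{\max}(A)\operatorname{tr}Z\le2q\sqrt{d-1}.$$

This fails for $d\ge15$.

For $d\le14$ we use the standard radial vectors, as in [19], with signs attached. Let $f(r)=(d-1)^{-r/2}$ for $0\le r\le R$, and $f(r)=0$ for $r>R$. Assume the girth exceeds $6R+1$. Write $|jl|$ for graph distance, and $s_{jl}$ for the product of signs along a shortest path. Define vectors by $v_j(l)=s_{jl}f(|jl|)$.

Balls of radius $3R$ are trees. Hence $v_j'v_k=s_{jk}g(|jk|)$, where $g(|jk|)=\sum_lf(|jl|)f(|kl|)$ is computed in the infinite $d$-regular tree. Counting vertices gives

$$g(0)=1+\frac{Rd}{d-1},\qquad g(1)=\frac{2R}{\sqrt{d-1}}.$$

The function $g$ is nonincreasing. Indeed, in the infinite tree take an edge $\{k,k'\}$ with $|jk|=r$ and $|jk'|=r+1$, and an involutive automorphism $l\mapsto l'$ exchanging its ends. Summing over $l$ on the side of $k$,

$$g(r)-g(r+1)=\sum_l\big[f(|jl|)-f(|jl'|)\big]\big[f(|kl|)-f(|kl|+1)\big]\ge0,$$

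because $|jl'|=r+1+|kl|\ge|jl|$.

For large $R$ we have $\theta=g(0)/(2g(1))<1$. The matrix $(1-\theta)I+\theta\,(v_j'v_k)_{jk}/g(0)$ is then positive definite and lies in $\mathcal Z(A)$. ∎

## D. PROOFS OF PROPOSITION 1 AND THEOREM 2

We first approximate the weighted covariance.

**LEMMA 3.** *Assume (C1) and put $a_n=(1+\|\hat\Omega\|)^{(q+1)/2}\eta_n$. If $a_n\to0$ in probability, then $\|S^*-(\hat\Omega+K)^{-1}\|=O_P(1)\,a_n$.*

*Proof.* Let $k_\Omega(z)=e^{-z'\Omega z/2}$. Gaussian integration gives

$$m(\Omega):=\mathbb E\,k_\Omega(\epsilon)=|I+\Sigma\Omega|^{-1/2},\qquad \mathbb E\,\epsilon\epsilon'k_\Omega(\epsilon)=m(\Omega)(\Omega+K)^{-1}. \tag{7}$$

The functions $k_\Omega$ are monotone transforms of members of a finite-dimensional vector space. They form a VC-subgraph class, as do their products with a fixed function $z_jz_l$ [20, Lemmas 2.6.15 and 2.6.18]. The envelope $1+\|z\|^2$ is square integrable. By [20, Theorem 2.14.1], the sample versions of (7) based on the $\epsilon_i$ have error $O_P(n^{-1/2})$, uniformly over $\Omega\succeq0$.

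Put $R=1+\|\hat\Omega\|$ and $d_i=\|\hat r_i-\epsilon_i\|$. The function $k=k_{\hat\Omega}$ is bounded by one and is $R^{1/2}$-Lipschitz. Therefore $|k(\hat r_i)-k(\epsilon_i)|\le R^{1/2}d_i$ and

$$\|\hat r_i\hat r_i'k(\hat r_i)-\epsilon_i\epsilon_i'k(\epsilon_i)\|\le d_i^2+2\|\epsilon_i\|d_i+R^{1/2}\|\epsilon_i\|^2d_i.$$

Average these bounds and apply the Cauchy–Schwarz inequality. The denominator and numerator of $S^*$, each divided by $n$, differ from (7) by $O_P(1)R^{1/2}\eta_n$. Finally, $m(\hat\Omega)\ge cR^{-q/2}$ for a constant $c>0$, and $\|(\hat\Omega+K)^{-1}\|\le\|\Sigma\|$. The relative error of the denominator thus tends to zero, and taking the ratio proves the claim. ∎

**Proof of Proposition 1.** Consider

$$F(\Omega)=\tfrac12\log|\Omega+K|-\tfrac12\log|\Omega|+\lambda P_\alpha(\Omega).$$

Put $C=\Omega^{-1}$ and $S=(\Omega+K)^{-1}$. The smooth part of $F$ has gradient $-W(\Omega)/2$. Its second derivative in a symmetric direction $H\neq0$ is $\frac12\operatorname{tr}[(C-S)H(C+S)H]>0$. So $F$ is strictly convex, and (5) is its optimality condition.

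The function $h(\Omega)=-\frac12\log|\Omega|+\lambda\operatorname{tr}\Omega$ has compact sublevel sets in the positive definite cone, and $F\ge h+\frac12\log|K|$. Hence the minimizer exists and is unique. It stays in a compact set as $K$ varies locally, and uniqueness then gives continuity in $K$.

Since $m_n\le1$, we have $L\ge h(\Omega)+\lambda_2\|B\|_1$. Also $m_n\to0$ as $\|\mu\|\to\infty$, uniformly on compact sets of $(B,\Omega)$. Thus global minimizers exist for every data set. The bound $h(\hat\Omega)\le L(\bar\mu,\bar B,I)$ places $\hat\Omega$ in a fixed compact set with probability tending to one.

The VC argument above also applies to the summands of $m_n$ as functions of $(x,y)$. With $d(x)=\mu-\bar\mu+(B-\bar B)'x$, it gives, uniformly in all parameters,

$$m_n(\mu,B,\Omega)=m(\Omega)\,\mathbb E_x\exp\big\{-\tfrac12d(x)'(\Sigma+\Omega^{-1})^{-1}d(x)\big\}+o_P(1). \tag{8}$$

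Comparing the minimizer with $(\bar\mu,\bar B,\hat\Omega)$ gives

$$m_n(\hat\mu,\hat B,\hat\Omega)\ge e^{-\lambda_2\|\bar B\|_1}m_n(\bar\mu,\bar B,\hat\Omega).$$

By (8) and compactness, $\mathbb E_x\exp(-c\|\hat d(x)\|^2)\to1$ in probability for some $c>0$. As a function of $(\mu-\bar\mu,B-\bar B)$, this expectation is continuous and nonincreasing along rays. By (C2) it is below one away from the origin. Hence $(\hat\mu,\hat B)\to(\bar\mu,\bar B)$ and $\eta_n\to0$ in probability.

By (2) and (4),

$$W(\hat\Omega)-2\lambda_1\hat Z=S^*-(\hat\Omega+K)^{-1}, \tag{9}$$

and Lemma 3 shows that this tends to zero. The subdifferential of $P_\alpha$ has a closed graph. Compactness and uniqueness in (5) therefore give $\hat\Omega\to\Omega_\lambda$ and $2\lambda\hat Z\to W(\Omega_\lambda)$ in probability.

With probability tending to one, $\hat\Omega$ has the sign of $\Omega_\lambda$ at each nonzero entry of $\Omega_\lambda$. Under (6), it also satisfies $|\hat Z_{jk}|<\alpha$ at each zero entry, which forces $\hat\Omega_{jk}=0$. ∎

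**Proof of Theorem 2.** Lemma 3 and (9) give $2\lambda_1\hat Z\to W(K)=\Sigma/2$. The diagonal entries show that all $\Sigma_{jj}$ have a common value $s$ and that $\lambda_1\to s/4$. Hence $\hat Z\to\Sigma/s$.

If $j\ne k$ and $K_{jk}\neq0$, then $\hat Z_{jk}=\alpha\operatorname{sign}K_{jk}$ with probability tending to one. So $\Sigma_{jk}=s\alpha\operatorname{sign}K_{jk}$, and

$$1=(\Sigma K)_{jj}=\Sigma_{jj}K_{jj}+s\alpha\sum_{k\ne j}|K_{jk}|.$$

The Cauchy–Schwarz inequality gives $\Sigma_{jj}K_{jj}\ge1$. The sum therefore vanishes for every $j$, and $\Sigma=sI$. ∎

## E. PROOFS OF LEMMA 2 AND THEOREM 3

**Proof of Lemma 2.** The graph of $\Omega$ is a forest. After conjugating all matrices by a diagonal matrix of signs, we may assume that its off-diagonal entries are nonpositive. Then $C=\Omega^{-1}$ is entrywise nonnegative. Put $S=(\Omega+K)^{-1}$, so that $W=C-S$. The hypothesis and $W\succ0$ give

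$$0\le C_{jk}<S_{jk}\ \text{ on edges of }\Omega,\qquad C_{jj}>S_{jj}>0.$$

Both $C^{-1}$ and $S^{-1}$ are supported on the union forest. For any path $j_0,\dots,j_m$ in that forest, the Gaussian Markov property gives the standard path formula (compare [4])

$$M_{j_0j_m}=\frac{\prod_{t=1}^{m}M_{j_{t-1}j_t}}{\prod_{t=1}^{m-1}M_{j_tj_t}},\qquad M\in\{C,S\}. \tag{10}$$

Along a path in the graph of $\Omega$, passing from $C$ to $S$ increases every numerator factor and decreases every denominator factor. Hence $W_{j_0j_m}\le0$. On each component $V$ of this graph we thus have $W_{VV}\le W^0_{VV}$ entrywise.

The off-diagonal entries of $W^0_{VV}$ are nonpositive. By the Perron–Frobenius theorem, its smallest eigenvalue has a nonnegative unit eigenvector $v$. Then

$$\lambda_{\min}(W^0_{VV})=v'W^0_{VV}v\ge v'W_{VV}v\ge\lambda_{\min}(W).$$

Since $W^0$ is block diagonal over the components, the lemma follows. ∎

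**Proof of Theorem 3.** Put $\ell=\min(\lambda_1,1)$, $W=W(\hat\Omega)$ and $E=W-2\lambda_1\hat Z$. By (3) and (4), $\lambda_{\min}(W)\ge c\ell^2$, where $c>0$ depends only on $q$ and $\Sigma$. By (3), (9), (C3) and Lemma 3,

$$\|E\|=O_P(1)\,\ell^{-(q+1)/2}\eta_n=o_P(1)\,\ell^2.$$

With probability tending to one, therefore, $\sqrt q\,\|E\|<c\ell^2$ and $\|E\|<2\lambda_1\alpha$. We work on this event.

First, $2\lambda_1\hat Z=W-E\succ0$, so $\hat A$ is admissible.

Second, on every edge of $\hat A$ the entry $W_{jk}=2\lambda_1\alpha\hat A_{jk}+E_{jk}$ has the sign of $\hat\Omega_{jk}$. If the union graph is a forest, Lemma 2 gives $\lambda_{\min}(W^0)\ge c\ell^2$. Let $E^0$ be $E$ with its non-edge entries set to zero. Then $\|E^0\|\le\|E\|_F\le\sqrt q\,\|E\|$, and so

$$2\lambda_1(I+\alpha\hat A)=W^0-E^0\succ0.$$

The spectrum of the forest $\hat A$ is symmetric, so $\rho(\hat A)<1/\alpha$. ∎

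## F. PROOF OF THEOREM 4

Let $\mathcal M$ be the space of symmetric matrices that vanish at the non-edges of $A$, and let $\pi$ be the coordinate projection onto $\mathcal M$. On $\mathcal M$, the map $\Phi(M)=\pi(M^{-1})$ fixes $I$, and its derivative there is minus the identity. It has a smooth local inverse with $\Phi^{-1}(I-N)=I+N+O(\|N\|^2)$.

Put $Z_0=I+\alpha A\succ0$. For small $t>0$, define

$$\Omega=\Phi^{-1}(I-tA),\qquad T=\Phi^{-1}(I-tA-tZ_0),\qquad K=T-\Omega.$$

The matrices $\Omega=I+tA+O(t^2)$ and $K=tZ_0+O(t^2)$ lie in $\mathcal M$. For small $t$, both are positive definite and have graph $A$.

The matrix $W(\Omega)=\Omega^{-1}-T^{-1}$ satisfies $\pi(W)=tZ_0$ exactly, and its non-edge entries are $O(t^2)$. Hence (5) and (6) hold with $\lambda=t/2$ and $\Omega_\lambda=\Omega$.

Now perturb $K$ slightly within $\mathcal M$, keeping $\lambda$ fixed. By continuity, the nonzero entries of $\Omega_\lambda$ keep their signs, and the strict inequalities (6) persist at the non-edges of $A$. By (5), the entries of $\Omega_\lambda$ there remain zero. So $A(\Omega_\lambda)=A$ throughout a neighborhood of $K$, and Proposition 1 completes the proof. ∎
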